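# Silent Alignment in Infinitely Wide Deep ReLU Networks on Symmetric Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Atanasov, Bordelon and Pehlevan observed that networks trained from small initialization on whitened data learn their features before the loss moves, and end as kernel regression with their final neural tangent kernel (NTK). They derived this *silent alignment* for linear networks and tested it numerically for ReLU networks. We prove a form of it for bias-free, fully connected ReLU networks of every depth. The initialization is Gaussian with scale $\sigma$, and the width tends to infinity before $\sigma\to0$. Training is gradient descent on the square loss with prescribed, sufficiently small step lengths. The task must be symmetric, which covers orthonormal inputs with balanced classes, parities and modular addition. The initial NTK must not annihilate the labels, which is automatic from depth three.

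We show that the weights, all feature kernels and the action of the NTK on the labels change only in scale while the loss falls. The trained network agrees with regression under its final NTK, where gradients are averaged over a vanishing final fraction of the path. If the ReLU corner is rounded on an arbitrarily small scale and the steps are suitably chosen, no averaging is needed, and the error is square integrable against $d\sigma/\sigma$.

## 1 Introduction

A wide network in the lazy regime is a kernel machine whose kernel is fixed before the data are seen (Jacot et al., 2018; Chizat et al., 2019). One might expect every kernel description to fail once features are learned. Atanasov et al. (2022) found a setting in which it survives. From small initialization on whitened data, training appears to have two phases. First the kernel adapts to the task while it is too small to affect the loss. Then it grows without changing shape, so the network performs regression with the kernel it has learned.

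Their derivation treats linear networks. There, as they note, every kernel along the trajectory gives the same predictor, and learning the kernel does not change the learned function. The effect matters most for nonlinear networks, where their evidence is experimental.

This paper asks whether silent alignment can be proved for deep nonlinear networks from a Gaussian initialization. We prove it at infinite width for tasks whose training points are all related by symmetries. Whitening a linearly independent, balanced training set creates such a symmetry. Our contributions are as follows.

1. In Section 2 we show that, on symmetric tasks and with small prescribed steps, the weights of an infinitely wide ReLU network follow a ray during the loss drop as $\sigma\to0$. The trained network is the regression solution of its locally averaged final NTK (Theorem 1). For a slightly rounded ReLU and suitable steps, we obtain the unaveraged NTK for most small $\sigma$ (Theorem 2).
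2. In Section 3 we explain the mechanism. Its two main ingredients, a chain rule for discrete ReLU training and a margin inequality, have constants independent of the width.
3. In Section 4 we show that, in this setting, two laws from the linear theory hold for ReLU networks on whitened data, and that the learned function differs from the lazy one.

We do not prove that the entire NTK is constant up to scale. We control its action on the labels, which is the only part that enters the dynamics and the regression formula.

### 1.1 Related Works

Fort et al. (2020) observed rapid early changes of the NTK. Martin et al. (2026) analyze silent alignment in high-dimensional two-layer linear networks. For two-layer ReLU networks, early alignment goes back to Maennel et al. (2018). On orthogonal inputs their full dynamics at finite width is described by Boursier et al. (2022) and Town et al. (2026). We know of no published proof of silent alignment for ReLU networks with more than one hidden layer.

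The closest results at greater depth are those of Kumar and Haupt (2025). They prove early convergence in direction and follow training to the first saddle. Their networks have fixed width and locally Lipschitz gradients, which excludes ReLU. Bantzis et al. (2025) study the optimal first escape direction of deep ReLU networks. Vardi and Shamir (2021) give obstructions to describing the square-loss bias of ReLU networks on arbitrary data.

We use the infinite-width limit of Yang and Hu (2021) and Bordelon and Pehlevan (2022). Several ideas in our proof come from earlier work.

- Monotonicity of the normalized margin, and its link to stationarity, are due to Lyu and Li (2020) and Ji and Telgarsky (2020).
- Wide shallow networks were shown to inherit the symmetries of their data by Hajjar and Chizat (2022) and Maass and Fontbona (2024).
- Our nondegeneracy induction resembles the one Chen et al. (2025) use for smooth activations.
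- Our chain rule is a dimension-free substitute for the one in Davis et al. (2020). It uses the idea of quantitative differentiation (Dorronsoro, 1985).

## 2 Silent Alignment and the Kernel Solution

### 2.1 Network and Training

Fix $L\ge2$, $\alpha\in[0,1)$ and $\phi(z)=\max(z,\alpha z)$, with $\phi'(0)=\alpha$. The network is
$$f(x;\theta)=W^L\phi\big(W^{L-1}\cdots\phi(W^1x)\big)\in\mathbb R^n,\qquad x\in\mathbb R^D .$$
All hidden layers have width $N$, and all weights start as independent $\mathcal N(0,\sigma^2/N)$ variables. With $D$ and $n$ fixed, this is the maximal update parameterization.

We also allow the corner of $\phi$ to be rounded. For $\epsilon>0$, layer $\ell$ uses the moving average of $\phi$ over a window of radius $\epsilon\sigma^\ell/\sqrt N$, which is $\epsilon$ times the scale of its initial preactivations. The case $\epsilon=0$ is the exact ReLU or leaky ReLU network.

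For the loss $\mathcal L=\frac1{2P}\sum_{\mu=1}^P|f(x_\mu)-y_\mu|^2$ we run
$$\theta_{k+1}=\theta_k-\sigma\eta_k\,\frac{\nabla\mathcal L(\theta_k)}{\|\nabla\mathcal L(\theta_k)\|},\qquad s_k=\sum_{j<k}\eta_j .\tag{1}$$
This is the Euler scheme for gradient flow parameterized by arc length. The schedule $(\eta_k)$ does not depend on $\sigma$ or $N$. Given a positive nonincreasing function $\bar\eta$, we call the schedule *fine* if $0<\eta_k\le\bar\eta(s_k)$ and $s_k\to\infty$.

Let $J_k(x)$ be the Jacobian of $f(x)$ at $\theta_k$ computed by backpropagation. The NTK is $K_k(x,x')=J_k(x)J_k(x')^\top$. The feature kernel $\Phi_k^\ell(x,x')$ is the inner product of the activations in hidden layer $\ell$.

Preactivations can oscillate across the ReLU corner, so $J_k$ can jump at every step however small the steps are. We therefore also use a local average. Put $g_j=\frac1P\sum_\mu J_j(x_\mu)^\top y_\mu$. Given $w_k\in(0,1)$, let $i$ be the last index with $s_i\le(1-w_k)s_k$, and set
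$$\bar J_k=\sum_{j=i}^{k-1}p_jJ_j,\qquad p_j\propto\frac{\eta_j}{\|g_j\|},\qquad\sum_jp_j=1,\qquad \bar K_k(x,x')=\bar J_k(x)\bar J_k(x')^\top .$$
We write $\bar K_k^\ell$ for the contribution of $W^\ell$, so that $\bar K_k=\sum_\ell\bar K_k^\ell$.

### 2.2 Symmetric Tasks

Let the inputs be distinct unit vectors and the labels be unit vectors.

**Definition.** The task is *symmetric* if some group of pairs $(O,O')\in O(D)\times O(n)$ permutes the pairs $(x_\mu,y_\mu)$ transitively, and the only output vectors fixed by the stabilizer of $(x_1,y_1)$ are the multiples of $y_1$.

The second condition is automatic for scalar outputs. We encode $n+1$ classes by the vertices of a regular simplex in $\mathbb R^n$. Here are three examples.

- **Whitened data.** The inputs are orthonormal and the classes have equal size. The group consists of the permutations that map classes to classes. Up to scale, whitening makes any linearly independent inputs orthonormal.
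- **Parity.** The inputs are all of $\{\pm D^{-1/2}\}^D$, and the label is the product of the signs of some coordinates. The group consists of sign flips.
- **Addition modulo a prime.** The inputs are all pairs $(e_a,e_b)/\sqrt2$, with class $a+b$. The group consists of the maps $(a,b)\mapsto(ua+a_0,ub+b_0)$ with $u\ne0$.

Let $K^{\rm init}$ be the infinite-width initial NTK at $\sigma=1$ and $\epsilon=0$. We assume
$$\sum_{\mu,\nu}y_\mu^\top K^{\rm init}(x_\mu,x_\nu)\,y_\nu>0 .\tag{2}$$
For orthonormal inputs, the first layer alone gives (2). For $L\ge3$ it always holds. Indeed, the last feature kernel is then a power series in $x\cdot x'$ with all coefficients positive, so it is strictly positive definite on the sphere.

### 2.3 Main Results

**Theorem 1.** *Fix $L$, $\alpha$ and a symmetric task satisfying (2). There are $\epsilon_0>0$ and $\bar\eta$ such that the following holds for every $\epsilon\in[0,\epsilon_0]$ and every fine schedule.*

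*For each $\sigma\in(0,1)$ there is a finite step $T=T(\sigma)$ up to which the predictions, kernels and inner products of weight displacements converge in probability as $N\to\infty$. The limits are deterministic and satisfy*
$$f_k(x_\mu)=a_ky_\mu,\qquad 0\le a_k<1\ \text{ for }k<T,\qquad a_T=1+O(\sigma).$$
*As $\sigma\to0$ these limits obey the following, uniformly in $1\le k\le T$ and $|x|,|x'|\le1$.*

*(i) The norm $\|\theta_T-\theta_0\|$ tends to some $R\in(0,\infty)$, and*
$$\big\|(\theta_k-\theta_0)-a_k^{1/L}(\theta_T-\theta_0)\big\|=o(1),$$
$$\Phi^\ell_k(x,x')=a_k^{2\ell/L}\Phi_T^\ell(x,x')+o(1),\qquad f_k(x)=a_kf_T(x)+o(1).$$

*(ii) If $w_k\to0$ slowly enough, then for every layer $\ell$,*
$$\frac1P\sum_\mu\bar K^\ell_k(x,x_\mu)\,y_\mu=\frac L{R^2}\,a_k^{2-2/L}f_T(x)+o(1).$$

*(iii) For such $w_k$, with $X$ the training inputs and $y$ the stacked labels,*
$$f_T(x)=\bar K_T(x,X)\,\bar K_T(X,X)^+y+o(1).$$
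*The same holds with any single $\bar K_T^\ell$ in place of $\bar K_T$. Moreover,*
$$\Big\|\theta_T-\theta_0-\frac{R^2}{LP}\sum_\mu\bar J_T(x_\mu)^\top y_\mu\Big\|=o(1).$$

The loss at step $k$ is $\frac12(1-a_k)^2$. So (i) says that by the time the loss has fallen by any fixed amount, the weight displacement has its final direction up to $o(1)$. The last formula in (iii) is the stationarity condition for minimum-norm interpolation, with multipliers proportional to the labels.

With a rounded corner, the averaging can be removed.

**Theorem 2.** *In the setting of Theorem 1, let $\epsilon\in(0,\epsilon_0]$. There is a fine schedule for which the infinite-width error*
$$E(\sigma)=\sup_{|x|\le1}\big|f_T(x)-K_T(x,X)K_T(X,X)^+y\big|$$
*satisfies $\int_0^{\sigma_0}E(\sigma)^2\,d\sigma/\sigma\le C$. The constants $\sigma_0>0$ and $C$ do not depend on $\epsilon$.*

In particular, the values $\sigma<\sigma_0$ with $E(\sigma)>\lambda$ have logarithmic measure at most $C/\lambda^2$.

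## 3 Phases of Training

This section outlines the argument. Complete proofs are in the appendix.

At infinite width the predictions are deterministic and inherit the symmetry of the task. The residual is therefore a multiple of $y$, and (1) becomes normalized gradient ascent on the correlation $M=\frac1P\sum_\mu y_\mu\cdot f(x_\mu)$. After the weights are divided by $\sigma$, all initialization scales follow one path. The value of $\sigma$ only determines where the path stops.

### 3.1 Phase I: Alignment

For exact gradient ascent on a smooth, $L$-homogeneous and positive $M$, Euler's identity gives
$$\frac{d}{ds}\log\frac{M(\vartheta)}{\|\vartheta\|^L}\ \ge\ \frac L{\|\vartheta\|}\Big(1-\cos\angle(\nabla M,\vartheta)\Big).$$
The ratio on the left is bounded. The path therefore has a finite budget for turning, measured in logarithmic arc length.

Two things obstruct this argument here. First, the initial hidden matrices have Frobenius norm of order $\sqrt N$. We measure the displacement from initialization instead. The initial matrices then enter only through their operator norms, because each layer's gradient has rank at most $P$.

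Second, a discrete step across a corner need not increase $M$, and we need an estimate that is uniform in the width. Convexity of the ReLU bounds the Taylor remainder by second differences of the trajectory. Every Lipschitz curve in a Hilbert space has a scale at which these are small on average.

### 3.2 Phase II: Growth in Scale

The loss falls when the rescaled path has length of order $1/\sigma$. The drop from any fixed $a_k>0$ to $a_k\approx1$ takes a bounded amount of logarithmic arc length. As $\sigma\to0$, the turning budget that remains for it tends to zero, so the weights move along a ray.

The direction of motion lies in the span of the training gradients, and hence so does the final weight displacement. Euler's identity $Lf(x)=J(x)\theta$ then writes the network as a kernel expansion over the training set.

## 4 Whitened Data: Comparison with the Linear Theory

Take orthonormal inputs and balanced labels $\pm1$ in Theorem 1.

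**Depth dependence of the alignment.** For linear networks, Atanasov et al. find a final kernel proportional to $I+(L-1)yy^\top/|y|^2$. Its label eigenvalue is $L$ times that of the isotropic first-layer term. In our setting $\bar K_T^1(X,X)$ is diagonal by orthogonality, and equals $\kappa I$ by symmetry. By (ii), all layers contribute equally along $y$. The label eigenvalue of $\bar K_T(X,X)$ is therefore $(L+o(1))\kappa$.

**Time to learn.** Step $k$ of (1) corresponds to gradient-flow time $\sigma\eta_k/\|\nabla\mathcal L\|$. By Lemma 4(a) this is of order
$$\frac{\sigma^{2-L}\eta_k}{(1-a_k)(1+s_k)^{L-1}}.$$
Summing, the time to halve the loss is of order $\sigma^{2-L}$ for $L\ge3$ and $\log(1/\sigma)$ for $L=2$. These are the linear scalings.

**The learned kernel changes the predictor.** Let $P<D$. Take $x=tx_1+\sqrt{1-t^2}\,v$, where $t\in(0,1)$ and $v$ is a unit vector orthogonal to the data. Training does not change $W^1v$, which has norm $O(\sigma)$. Hence $f_T(x)=ty_1+o(1)$.

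On the sphere, $K^{\rm init}(x,x')=q(x\cdot x')$ for a non-affine power series $q$ with nonnegative coefficients. Regression with this kernel predicts $\frac{q(t)-q(0)}{q(1)-q(0)}y_1$ at $x$. By strict convexity this coefficient is less than $t$. The initial and final kernels therefore give different functions.

## 5 Conclusion

On symmetric tasks, infinitely wide ReLU networks of any depth, trained with small prescribed steps from small initialization, learn their features before the loss falls. They end as kernel machines for the kernel they have learned. The proof uses whitening only through the symmetry it creates, and so it also covers nonlinear targets such as parity.

Several questions remain open. We take the width to infinity before $\sigma\to0$, and our step bounds are very conservative. We do not treat exact gradient flow or a constant learning rate. We also do not identify the final direction, or show that it converges as $\sigma\to0$. Finally, whitening alone should not be expected to suffice: for two-layer networks of finite width, unbalanced orthonormal data give two separate drops in the loss (Boursier et al., 2022).

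# Appendix

## A Bounds Independent of the Width

Put $\vartheta=\theta/\sigma$ and $F(x;\vartheta)=\sigma^{-L}f(x;\sigma\vartheta)$. In the appendix, $J$, $g$ and $K$ refer to $F$. Thus $g$ is the backpropagated gradient of $M=\frac1P\sum_\mu y_\mu\cdot F(x_\mu)$.

We multiply hidden vectors by $\sqrt N$ and give them the norm $\|u\|^2=\frac1N\sum_iu_i^2$. This leaves the operator and Hilbert–Schmidt norms of the layers unchanged. Every layer now has the same activation $\phi_\epsilon$. It is convex and 1-Lipschitz, agrees with $\phi$ outside $[-\epsilon,\epsilon]$, and satisfies
$$|\phi_\epsilon-\phi|\le\epsilon,\qquad|z\phi_\epsilon'(z)-\phi_\epsilon(z)|\le\epsilon .$$

For an input $x$ and a unit output vector $y$, the forward and backward passes are
$$z^0=x,\quad h^\ell=W^\ell z^{\ell-1},\quad z^\ell=\phi_\epsilon(h^\ell);\qquad d^L=y,\quad b^\ell=(W^{\ell+1})^*d^{\ell+1},\quad d^\ell=\phi_\epsilon'(h^\ell)\,b^\ell .$$
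The gradient of $y\cdot F(x)$ in $W^\ell$ is $d^\ell\otimes z^{\ell-1}$.

We write $\hat u=u/\|u\|$, with $\hat0=0$, and study the ascent
$$\vartheta_{k+1}=\vartheta_k+\eta_k\hat g_k,\qquad\Delta_k=\vartheta_k-\vartheta_0 .\tag{3}$$
Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $L$, $\alpha$ and the task.

**Lemma 1.** *Suppose $\|W_0^\ell\|_{\rm op}\le3$ for all $\ell$. Let $\epsilon,\delta\le1\le\Lambda$, $|x|\le1$, and $\vartheta=\vartheta_0+\Delta$ with $\|\Delta\|\le\Lambda$.*

*(a) $\|h^\ell\|,\|z^\ell\|\le C\Lambda^\ell$ and $\|b^\ell\|,\|d^\ell\|\le C\Lambda^{L-\ell}$. Among weights of operator norm $O(\Lambda)$, the vectors $h^\ell$ and $z^\ell$ are $C\Lambda^{\ell-1}$-Lipschitz for the operator norm.*

*(b) $J^\ell(x)\Delta^\ell=F(x)+O(\Lambda^{L-1})$ for every layer $\ell$.*

*(c) Let $G$ be a convex combination of values of $g$ at points within $3\delta$ of $\vartheta$. With $B=3\sqrt{PL}$,*
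$$|\langle G,\Delta\rangle-LM(\vartheta)|\le B\|G\|+C(\epsilon+\delta)\Lambda^{L-1}.$$

*Proof.* Part (a) follows by induction over the layers.

For (b), note that
$$\langle d^\ell,h^\ell\rangle=\langle b^\ell,z^\ell\rangle+O(\epsilon\|b^\ell\|)=\langle d^{\ell+1},h^{\ell+1}\rangle+O(\epsilon\Lambda^{L-1}).$$
Hence $J^\ell(x)W^\ell=F(x)+O(\epsilon\Lambda^{L-1})$. Since $|\langle d^\ell,W_0^\ell z^{\ell-1}\rangle|\le C\Lambda^{L-1}$, part (b) follows.

For (c), the same identity at each of the nearby points, together with (a), gives
$$\langle G,\vartheta\rangle=LM(\vartheta)+O\big((\epsilon+\delta)\Lambda^{L-1}\big).$$
In $G^\ell$, replace every factor $z^{\ell-1}(x_\mu)$ by its value at $\vartheta$. This changes $G^\ell$ by $O(\delta\Lambda^{L-1})$ in nuclear norm and leaves an operator of rank at most $P$. Therefore
$$|\langle G^\ell,W_0^\ell\rangle|\le3\sqrt P\,\|G^\ell\|+C\delta\Lambda^{L-1}.$$
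Sum over $\ell$ and subtract. ∎

**Lemma 2.** *There are $r,c_0,\epsilon_0>0$ such that, for each $\epsilon\le\epsilon_0$, the following event has probability tending to one as $N\to\infty$:*
$$\|W_0^\ell\|_{\rm op}\le3\ \text{ for all }\ell,\qquad|M(\vartheta_0)|\le c_0r/2,$$
$$\langle g(\vartheta),\hat g(\vartheta')\rangle\ge c_0\quad\text{for all }\vartheta,\vartheta'\text{ within }2r\text{ of }\vartheta_0 .$$

*Proof.* The operator norm bound is standard. Also $M(\vartheta_0)\to0$, because the readout is independent of the features.

Mark quantities at $\vartheta_0$ with $\epsilon=0$ by $\circ$. By the master theorem recalled in Appendix D, the entries of each $h^\circ$ have a nondegenerate Gaussian limit law, and those of each $b^\circ$ have bounded fourth moment. By (2), $\|g^\circ\|$ tends to a positive number, which we call $2c_0$.

Within $2r$ of $\vartheta_0$ we have $\|h-h^\circ\|\le C(r+\epsilon)$. The gates $\phi_\epsilon'(h_i)$ and $\phi'(h_i^\circ)$ differ only where $|h_i^\circ|\le\epsilon+|h_i-h_i^\circ|$. By Chebyshev's inequality, such coordinates form a fraction at most $C\sqrt{r+\epsilon}+o(1)$. Hölder's inequality and induction down the layers give
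$$\|g(\vartheta)-g^\circ\|\le C(r+\epsilon)^{1/8}+o(1),$$
uniformly in $\vartheta$. Choose $r$ and $\epsilon_0$ to make this less than $c_0/4$. Then
$$\langle g(\vartheta),\hat g(\vartheta')\rangle\ge\|g(\vartheta')\|-\|g(\vartheta)-g(\vartheta')\|\ge c_0.\qquad∎$$

Appendices B and C are deterministic and take place on this event.

## B A Chain Rule for Discrete Training

Let $\vartheta(t)=\vartheta_0+\Delta(t)$ be the linear interpolation of (3), with $\vartheta(s_k)=\vartheta_k$. Put $M(t)=M(\vartheta(t))$, and $g(t)=g_k$ on $[s_k,s_{k+1})$.

Consider a partition of $[0,S]$ into intervals, called *blocks*. Let $\bar\Delta$ and $\bar M$ interpolate $\Delta$ and $M$ linearly between block endpoints, and put $v=\bar\Delta'$. On each block, let $\bar e$ be the average of
$$e(t)=\big|\langle g(t),v\rangle-\bar M'\big| .$$
The partition is *$\delta$-good* if all blocks have length at most $\delta$ and $\int_0^S(1+t)\,\bar e\,dt\le\delta$.

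**Lemma 3.** *For every $\delta\in(0,1)$ there is a function $\bar\eta\le\delta$, independent of $N$ and $\epsilon$, such that every fine schedule admits a $\delta$-good partition of $[0,\infty)$.*

*Proof.* We work on $[j,j+1]$, with constants $C_j$ that may depend on $j$. Let $U(t)$ collect $\Delta(t)$, $M(t)$ and all $h^\ell(x_\mu),z^\ell(x_\mu)$. By Lemma 1(a), $U$ is a $C_j$-Lipschitz curve in a Hilbert space.

*Step 1: the Taylor remainder.* Fix a grid point $s=s_k$ and $\tau>0$ with $s\pm\tau\in[j,j+1]$. Mark values at $s\pm\tau$ by $\pm$. By convexity, the vectors
$$\rho^\pm=z^\pm-z-\phi_\epsilon'(h)(h^\pm-h)$$
have nonnegative entries. So, coordinatewise,
$$0\le\rho^+\le\rho^++\rho^-=(z^+-2z+z^-)-\phi_\epsilon'(h)(h^+-2h+h^-).$$
For each training input, write $\partial$ for the increment from $s$ to $s+\tau$. Then
$$\langle d^\ell,\partial h^\ell\rangle=\langle d^\ell,\partial W^\ell z^{\ell-1}\rangle+\langle d^{\ell-1},\partial h^{\ell-1}\rangle+\langle b^{\ell-1},\rho^{\ell-1,+}\rangle+\langle d^\ell,\partial W^\ell\,\partial z^{\ell-1}\rangle,$$
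where only the first term is present for $\ell=1$. Summing over layers and averaging over inputs gives
$$\big|M^+-M-\langle g_k,\Delta^+-\Delta\rangle\big|\le C_j\big(\|U^+-2U+U^-\|+\tau^2\big).\tag{4}$$

*Step 2: a scale at which $U$ is nearly affine.* Fix an integer $Q>9$. Let $V_i$ be the blockwise average of $U'$ over the partition of $[j,j+1]$ into $Q^i$ equal intervals. The differences $V_{i+1}-V_i$ are orthogonal in $L^2$. So some $i\in\{1,\dots,Q^2\}$ has $\|V_{i+1}-V_i\|_{L^2}\le C_j/Q$.

Take the intervals of level $i$ as blocks. For a block $I$, let $\beta_I|I|$ be the largest distance between $U(t)$ and its linear interpolant on $I$. Then $\beta_I$ is at most the average of $\|V_{i+1}-V_i\|$ over $I$, plus $C_j/Q$. The mean of $\beta_I$ over the blocks is therefore at most $C_j/Q$.

*Step 3: conclusion.* Put $\tau=|I|/\sqrt Q$. Suppose all steps meeting $[j,j+1]$ have length at most $Q^{-Q^2-1}$, which is less than $\tau$.

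If $s_k\pm\tau\in I$, then the three quantities
$$U^+-2U+U^-,\qquad\Delta^+-\Delta-\tau v,\qquad M^+-M-\tau\bar M'$$
have norm at most $4\beta_I|I|$. Dividing (4) by $\tau$ gives $e\le C_j(\beta_I\sqrt Q+\tau)$ on that step. The remaining points form a fraction at most $3/\sqrt Q$ of $I$, and there $e\le C_j$. Hence
$$\int_j^{j+1}\bar e\,dt\le C_j/\sqrt Q .$$
Choose $Q=Q_j\ge1/\delta$ to make this at most $\delta2^{-j-1}/(j+2)$. Let $\bar\eta(s)$ be the minimum of $Q_j^{-Q_j^2-1}$ over $j\le s+1$. ∎

## C Growth of the Margin

Put $\Gamma(t)=\log\big(M(t)/\|\Delta(t)\|^L\big)$.

**Lemma 4.** *There are $\epsilon_0,\delta,t_0,C_1>0$ with the following property. Suppose $\epsilon\le\epsilon_0$, all steps have length at most $\delta$, and $[0,S]$ has a $\delta$-good partition. Then the following hold on $[0,S]$.*

*(a) $\|g(t)\|\asymp(1+t)^{L-1}$. For $t\le r$, $M(t)\ge M(0)+c_0t$. For $t\ge r$, $M(t)\asymp(1+t)^L$. For $t\ge t_0$, $\|\Delta(t)\|\asymp t$, and so $|\Gamma(t)|\le C$.*

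*(b) For $t_0\le a\le b$, the quantity $H(a,b)=\Gamma(b)-\Gamma(a)+C_1/a$ is nonnegative, and*
$$\int_a^b\|\hat v-\hat\Delta\|^2\,\frac{dt}t\le CH(a,b),\qquad\|\hat\Delta(b)-\hat\Delta(a)\|\le C\sqrt{H(a,b)\log(b/a)}+\frac Ca .$$

*Proof.* Take $\delta\le r$. Along each segment of the path, $M'(t)=\langle g(\vartheta(t)),\hat g_k\rangle$ almost everywhere. This also holds for $\epsilon=0$, because a preactivation has derivative zero almost everywhere on its zero set. Lemma 2 gives $M(t)\ge M(0)+c_0t$ and $\|g(t)\|\ge c_0$ on $[0,2r]$.

Put
$$\Lambda(t)=B+\int_0^t\|v\|\ \ge\ B+\|\bar\Delta(t)\|,\qquad\gamma=\frac{c_0r}{4(B+r)^L}.$$
Then $\bar M(r)\ge2\gamma\Lambda(r)^L$. We show that $\bar M\ge\gamma\Lambda^L$ for all $t\ge r$.

Suppose this inequality holds at time $t$. Let $G$ be any convex combination of the gradients used in the block containing $t$. They are evaluated within $3\delta$ of $\vartheta_0+\bar\Delta(t)$, and the value of $M$ at that point is $\bar M+O(\delta\Lambda^{L-1})$. Lemma 1(c) gives
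$$L\bar M\le\big(\|\bar\Delta\|+B\big)\|G\|+C(\epsilon+\delta)\Lambda^{L-1}.\tag{5}$$
If $C(\epsilon+\delta)\le\gamma$, it follows that
$$\gamma\Lambda^{L-1}\le\|G\|\le C\Lambda^{L-1}.\tag{6}$$
In particular, (6) holds for each individual gradient in the block.

Let $\omega$ be the block average of $1/\|g\|$. Since $v$ is the block average of $\hat g$, the vector $G=v/\omega$ is one such convex combination. For this $G$, (6) gives
$$\|v\|=\omega\|G\|\ge\gamma/C,\qquad\big|\bar M'-\|G\|\,\|v\|\big|\le C\bar e/\gamma .\tag{7}$$
Since $\Lambda'=\|v\|$, inequalities (5) and (7) imply
$$\Big(\log\frac{\bar M}{\Lambda^L}\Big)'\ge-\frac{C(\epsilon+\delta)}\gamma\,\frac{\Lambda'}{\Lambda^2}-\frac{C\bar e}{\gamma^2}.$$
The total decrease is at most $C(\epsilon+\delta)/\gamma+C\delta/\gamma^2$. Choose $\epsilon_0$ and $\delta$ to make this less than $\log2$. By continuity, $\bar M/\Lambda^L$ never falls to $\gamma$.

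Thus (6) and (7) hold for all $t\ge r$, and $\Lambda\asymp1+t$. We also have
$$|M-\bar M|\le C\delta\Lambda^{L-1},\qquad\|\Delta-\bar\Delta\|\le\delta,\qquad M\le C(1+\|\Delta\|)^L.$$
For small $\delta$ and large $t_0$, these give (a).

For (b), let $u=\bar\Delta/\|\bar\Delta\|$ and $t\ge t_0$. By (5) and (a), $\|G\|/\bar M\ge L/\|\bar\Delta\|-C/t^2$. Hence
$$\Big(\log\frac{\bar M}{\|\bar\Delta\|^L}\Big)'\ \ge\ \frac{L\|v\|}{\|\bar\Delta\|}\big(1-\langle\hat v,u\rangle\big)-\frac C{t^2}-C\bar e\ \ge\ \frac ct\|\hat v-u\|^2-\frac C{t^2}-C\bar e .$$
Integrate, using $\int_a^S\bar e\le\delta/a$. Removing the bars changes the logarithm and the unit vector by $O(1/t)$. This proves $H\ge0$ and the first inequality. The second follows from $\|u'\|\le C\|\hat v-u\|/t$ and Cauchy–Schwarz. ∎

From now on, $\epsilon_0$ and $\delta$ are those of Lemma 4, and $\bar\eta$ is the function that Lemma 3 gives for this $\delta$.

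## D The Infinite-Width Limit

We use the following result.

**Master theorem** (Yang, 2020, Theorem 2.10). *A program is a finite list of vectors in $\mathbb R^N$. It starts from independent standard Gaussian vectors. Each further vector is either a fixed, polynomially bounded coordinatewise function of earlier vectors, or has the form $Wu$ or $W^\top u$. Here $u$ is an earlier vector, and $W$ belongs to a fixed family of independent matrices with independent $\mathcal N(0,1/N)$ entries.*

*Then coordinate averages of polynomially bounded functions of these vectors converge almost surely to the corresponding expectations of random variables $Z^u$. Coordinatewise functions act on the $Z^u$ directly. The variable $Z^{Wu}$ is the sum of a variable $\xi^{Wu}$ and a deterministic linear combination of those $Z^{u'}$ for which $W^\top u'$ was formed earlier. The $\xi^{Wu}$ are jointly centered Gaussian, with covariances $\mathbb E\,Z^uZ^{u'}$. The same holds with $W$ and $W^\top$ exchanged. The Gaussian families belonging to different matrices, counting $W$ and $W^\top$ as different, are independent of one another and of the initial variables.*

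**Lemma 5.** *Fix $\epsilon\in[0,\epsilon_0]$ and a fine schedule.*

*(a) Along (3), predictions, kernels and inner products of displacements and Jacobians converge in probability to deterministic limits. For $\epsilon>0$ this also holds at the points $\vartheta_k+t\hat g_k$.*

*(b) The limits satisfy $F_k(x_\mu)=m_ky_\mu$, with $m_0=0$ and $m_k>0$ for $k\ge1$. The vector $y$ is an eigenvector of $K_k(X,X)$, of $\bar K_k(X,X)$ and of each $\bar K^\ell_k(X,X)$.*

*(c) Let $T$ be the first step with $\sigma^Lm_T\ge1$. Up to step $T$, the iterates (1) divided by $\sigma$ have the same limits as (3).*

*Proof.* We argue by induction on the step.

*Convergence.* Each $W_k^\ell$ is $W_0^\ell$ plus a finite combination of terms $d^\ell\otimes z^{\ell-1}$. So the forward and backward passes consist of the operations of a program, except that some coefficients are continuous functions of earlier inner products. The denominators $\|g_j\|$ are bounded below by Lemma 4(a).

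Replace each such coefficient by its limit. This defines a program, whose vectors we mark with a tilde. We claim that each true vector is within $o(1)$ of its program vector in norm, in probability. Linear operations and $\phi_\epsilon$ preserve this property. For the remaining operation,
$$\|\phi_\epsilon'(h)b-\phi_\epsilon'(\tilde h)\tilde b\|\le\|b-\tilde b\|+\|\phi_\epsilon'(h)-\phi_\epsilon'(\tilde h)\|_4\,\|\tilde b\|_4,\tag{8}$$
where $\|\cdot\|_4$ is the normalized fourth-power norm. If $\epsilon>0$, the right side tends to zero because $\phi_\epsilon'$ is bounded and Lipschitz. If $\epsilon=0$, it tends to zero provided $Z^{\tilde h}$ has no atom at zero. We verify this below for $x\ne0$; for $x=0$ the output and Jacobian vanish. This gives (a).

*Symmetry.* For a symmetry $(O,O')$, the map $W^1\mapsto W^1O$, $W^L\mapsto O'^\top W^L$ is an isometry that preserves the initial law and commutes with (3). Since the limits are deterministic,
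$$F_k(Ox)=O'F_k(x),\qquad K(Ox,Ox')=O'K(x,x')O'^\top$$
for each kernel in (b). So both $F_k$ and $x\mapsto\sum_\mu K(x,x_\mu)y_\mu$ are equivariant.

The value of an equivariant function at $x_1$ is fixed by the stabilizer, so it is a multiple of $y_1$. By transitivity, its value at each $x_\mu$ is the same multiple of $y_\mu$. Positivity of $m_k$ follows from Lemma 4(a). This gives (b).

*Square loss.* For $k<T$, the residuals in (1) tend to $(1-\sigma^Lm_k)y_\mu$. This positive factor cancels in the normalization. So (1) and (3) lead to the same program, which gives (c).

*No atoms for $\epsilon=0$ and $L=2$.* In the program, the incoming and outgoing weights of each neuron are updated by a piecewise linear map. Each of its finitely many pieces is the identity plus a matrix of norm at most $\eta_k/\lim\|g_k\|$. The lower bound on $\|g_k\|$ does not depend on $\delta$, so we may assume this norm is less than one. Every piece is then invertible, and the law of a neuron stays absolutely continuous.

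*No atoms for $\epsilon=0$ and $L\ge3$.* We identify vectors with their limit variables. In each layer, let $\mathcal F_k$ be generated by that layer's initial variables and by its Gaussians $\xi$ from training inputs at steps before $k$. Call a family of activations, or of vectors $d$, at step $k$ *fresh* if it is linearly independent modulo the span of the corresponding training variables from earlier steps. To prove freshness, it suffices to show that no nontrivial linear combination is measurable with respect to those earlier variables.

Gaussian conditioning in the master theorem has two consequences.

- If a family $z_k^{\ell-1}(x)$ is fresh, then the corresponding $h_k^\ell(x)$ are jointly nondegenerate Gaussian given $\mathcal F_k$.
- If $(d^{\ell+1}_{k,\mu})_\mu$ is fresh, then $(b^\ell_{k,\mu})_\mu$ is nondegenerate Gaussian given $\mathcal F_k$ and the current preactivations of layer $\ell$.

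Let $u_k\in\mathbb R^D$ be the incoming weight of a first-layer neuron. We prove the following statement by induction.

**Claim$_k$.** For every $x\ne0$, the variable $u_k\cdot x$ has no atom at zero and $z_k^1(x)$ is fresh. Each event $\{u_k\cdot x_\mu>0\}$ has positive probability. Each pair $(z^1_{k,\mu},z^1_{k,\nu})$ with $\mu\ne\nu$ is fresh.

For $k=0$, the vector $u_0$ is standard Gaussian. Two distinct unit inputs either have different corner hyperplanes or are antipodal. In the second case we use that $\phi(t)$ and $\phi(-t)$ are linearly independent. So Claim$_0$ holds. Now assume Claim$_k$.

*Forward pass.* By the first consequence, freshness of single activations and of training pairs passes up through the layers. Every preactivation in layers $2,\dots,L-1$ is therefore conditionally a nondegenerate Gaussian, and has no atom. This is what (8) requires at step $k$.

*Backward pass.* In layer $L-1$, the variable $b_{k,\mu}$ is $\mathcal F_k$-measurable. It is not almost surely zero: it is Gaussian for $k=0$, and $\mathbb E\,b_{k,\mu}z_{k,\mu}=m_k>0$ for $k\ge1$. Given $\mathcal F_k$, the sets $\{h_{k,\mu}=0\}$ are distinct hyperplanes in the underlying Gaussian space, by pairwise nondegeneracy. A combination $\sum_\mu c_\mu\phi'(h_{k,\mu})b_{k,\mu}$ jumps across the $\mu$-th hyperplane whenever $c_\mu b_{k,\mu}\ne0$. So $(d^{L-1}_{k,\mu})_\mu$ is fresh.

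Each gate is nonzero with positive probability. The second consequence therefore passes freshness down to layer 2, and shows that $(b^1_{k,\mu})_\mu$ is nondegenerate Gaussian given $\mathcal F_k$.

*Update.* For a constant $\kappa_k>0$,
$$u_{k+1}=u_k+\kappa_k\sum_\mu\phi'(u_k\cdot x_\mu)\,b^1_{k,\mu}\,x_\mu .$$
Given $\mathcal F_k$, this is a nondegenerate Gaussian on $u_k+V$, where $V$ is spanned by the inputs with nonzero gate. So $u_{k+1}\cdot x$ is either conditionally a nondegenerate Gaussian or equal to $u_k\cdot x$. It has no atom at zero. On the event $\{u_k\cdot x_\mu>0\}$ we have $x_\mu\in V$, so $\{u_{k+1}\cdot x_\mu>0\}$ also has positive probability.

All first-layer activations up to step $k$ are $\mathcal F_k$-measurable. To prove freshness at step $k+1$, it suffices to show that the combination in question is almost surely nonconstant along the line $u_k+\mathbb Rx_\mu$ for some $\mu$.

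- Consider $c\,\phi(u\cdot x_\mu)+c'\phi(u\cdot x_\nu)$ with $c\ne0$. If $x_\nu=-x_\mu$, it is nonconstant as before. Otherwise, at the corner of the first term we have $u\cdot x_\nu=u_k\cdot\big(x_\nu-(x_\mu\cdot x_\nu)x_\mu\big)$, which is almost surely nonzero. So the combination has a corner.
- A single activation $\phi(u\cdot x)$ is nonconstant if $x\cdot x_\mu\ne0$.

If instead $x$ is orthogonal to all training inputs, then $z^1_{k+1}(x)=\phi(u_0\cdot x)$. This is nonconstant and independent of all training variables, so it is also fresh. This proves Claim$_{k+1}$. ∎

## E Proofs of the Theorems

All norms and inner products now denote their limits as $N\to\infty$. Inequalities among finitely many of them pass to the limit. Put $R_k=\|\Delta_k\|$ and $a_k=\sigma^Lm_k$.

### E.1 Proof of Theorem 1

By Lemma 4(a), $m_k\asymp s_k^L$ for large $k$, so $T$ is finite. Also $|m_k-m_{k-1}|\le C\eta_{k-1}(1+s_k)^{L-1}$. Hence $a_T=1+O(\sigma)$, and $s_T\asymp1/\sigma$ for small $\sigma$. Lemma 5 gives the remaining assertions that precede (i).

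**Part (i).** By Lemma 4(b), the bounded sequence $\Gamma_k=\log(m_k/R_k^L)$ satisfies $\Gamma_k\ge\Gamma_j-C_1/s_j$ for $k\ge j$ and $s_j\ge t_0$. It therefore converges. Write its limit as $-L\log R$. The second inequality of Lemma 4(b) then gives, for each $\lambda\in(0,1)$,
$$\max_{j:\ \lambda s_k\le s_j\le s_k}\|\hat\Delta_j-\hat\Delta_k\|\to0\qquad\text{as }k\to\infty.\tag{9}$$

For $\lambda s_T\le s_k\le s_T$ we have $\sigma R_k=Ra_k^{1/L}+o(1)$. With (9), this gives
$$\|\sigma\Delta_k-a_k^{1/L}\sigma\Delta_T\|=o(1).$$
For $s_k<\lambda s_T$, both terms have norm $O(\lambda+\sigma)$. Letting $\sigma\to0$ and then $\lambda\to0$ proves the statement about the weights.

The initial weights have operator norm $O(\sigma)$. So each layer of $\theta_k-a_k^{1/L}\theta_T$ has operator norm $o(1)$. Rounding changes the activations by $O(\sigma)$ in norm. The statements about $\Phi^\ell$ and $f$ follow from the Lipschitz continuity and homogeneity of the unrounded network.

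**Part (ii).** By (9), we can take $w_k\to0$ so slowly that $w_ks_k\to\infty$ and the maximum in (9) for $\lambda=\frac12$ is $o(w_k)$. Abbreviate $s=s_k$ and $w=w_k$. By (3),
$$\bar g:=\frac1P\sum_\mu\bar J_k(x_\mu)^\top y_\mu=\frac{\Delta_k-\Delta_i}{A},\qquad A=\sum_{j=i}^{k-1}\frac{\eta_j}{\|g_j\|}\asymp ws^{2-L}.$$
The component of $\Delta_k-\Delta_i$ orthogonal to $\Delta_k$ has norm $o(ws)$. So that component of $\bar g$ is $o(s^{L-1})$.

Within the window, $\|\Delta_j-\Delta_k\|=o(s)$. Lemma 1(a) and (b) therefore give
$$\bar J_k^\ell(x)\Delta_k^\ell=F_k(x)+o(s^L),\tag{10}$$
uniformly for $|x|\le1$. Summing (10) over layers and averaging against the labels gives $\langle\bar g,\Delta_k\rangle=Lm_k+o(s^L)$. Thus
$$\bar g=\frac{Lm_k}{R_k^2}\Delta_k+o(s^{L-1}).\tag{11}$$
Apply $\bar J_k^\ell(x)$ to layer $\ell$ of (11) and use (10):
$$\frac1P\sum_\mu\bar K_k^\ell(x,x_\mu)y_\mu=\frac{Lm_k}{R_k^2}F_k(x)+o(s^{2L-2}).$$
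Multiply by $\sigma^{2L-2}$ to return to the original network. With (i), this gives (ii) for $s_k\ge\lambda s_T$. For $s_k<\lambda s_T$, both sides of (ii) are $O((\lambda+\sigma)^{2L-2})$. Let $\lambda\to0$.

**Part (iii).** In the original scale, Lemma 5(b) gives $\bar K_T^\ell(X,X)y=P\kappa_\ell\,y$ for a scalar $\kappa_\ell$. By (ii) at the training inputs, $\kappa_\ell\to L/R^2>0$. Since the kernel matrix is symmetric, $\bar K_T^\ell(X,X)^+y=y/(P\kappa_\ell)$. Now (ii) at $x$ gives the regression formula for $\bar K^\ell_T$. The same argument applies to $\bar K_T=\sum_\ell\bar K_T^\ell$. The stationarity formula is (11) at $k=T$, rescaled. ∎

### E.2 Proof of Theorem 2

**Continuity of the gradient.** Consider a sequence of points of the form $\vartheta_k+t\hat g_k$ that is Cauchy for the limiting norm. We claim that its gradients are Cauchy.

The forward vectors are Cauchy by Lemma 1(a), and so are the vectors $b^{L-1}$. Suppose the vectors $b_p$ in some layer are Cauchy. For fixed $q$, the argument of (8) gives
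$$\|d_p-d_{p'}\|\le\|b_p-b_q\|+\|b_{p'}-b_q\|+\|\tilde b_q\|_4\big(\|h_p-h_{p'}\|/\epsilon\big)^{1/2}.$$
Let $p,p'\to\infty$ and then $q\to\infty$. This shows that the $d_p$ are Cauchy, and hence so are the vectors $b$ in the layer below. The claim follows by induction.

**The schedule.** Let $\eta_k$ be the largest number of the form $2^{-p}\bar\eta(s_k)$, with $p\ge0$ an integer, such that
$$\|g(\vartheta_k+t\hat g_k)-g_k\|\le\tfrac12\delta\,(2+s_k)^{-3}\qquad\text{for all }t\in[0,\eta_k].\tag{12}$$
Such a number exists by the continuity claim.

Suppose that $\sum_k\eta_k<\infty$. Then, for large $k$, the doubled step $2\eta_k$ is a candidate and violates (12) at some $t_k\le2\eta_k$. The points $\vartheta_k$, interlaced with the points $\vartheta_k+t_k\hat g_k$, form a Cauchy sequence. The right side of (12) is bounded below, so their gradients are not Cauchy. This is a contradiction, and the schedule is fine.

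**Summability of the angles.** Take the steps themselves as blocks. At finite width, $\bar e$ on step $k$ is at most the average over $t$ of the left side of (12). By bounded convergence, on any fixed number of steps we have $\bar e(t)\le\delta(1+t)^{-3}$ with probability tending to one. So this partition is $\delta$-good, and $v=\hat g_k$ on step $k$.

Put $\zeta_k=\|\hat g_k-\hat\Delta_k\|+1/s_k$. Within a step, $\hat\Delta$ changes by $O(1/s_k)$. Lemma 4(b) therefore gives
$$\sum_{k:\ s_k\ge t_0}\frac{\eta_k}{s_k}\,\zeta_k^2\le C.\tag{13}$$

**The regression error.** By Lemma 5(b), $y$ is an eigenvector of $K_k(X,X)$, and its eigenvalue is $P\|g_k\|^2$. The regression function is therefore $J_k(x)\hat g_k/\|g_k\|$. By Lemma 1(b),
$$J_k(x)\hat g_k=\frac{LF_k(x)}{R_k}+O(s_k^{L-1}\zeta_k),\qquad\|g_k\|=\frac{Lm_k}{R_k}+O(s_k^{L-1}\zeta_k).$$
Since $\|g_k\|\asymp s_k^{L-1}$, the regression function equals $F_k(x)/m_k+O(\zeta_k)$. We have $f_T=a_TF_T/m_T$ and $a_T=1+O(1/s_T)$. So $E(\sigma)\le C\zeta_T$. By (12), also $\zeta_T\le C\zeta_{T-1}$.

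If $T(\sigma)=k$, then $m_{k-1}<\sigma^{-L}\le m_k$. These values of $\sigma$ have logarithmic measure at most $C\eta_{k-1}/s_{k-1}$. Choose $\sigma_0$ so that $s_{T-1}\ge t_0$ for all $\sigma<\sigma_0$. Then (13) gives
$$\int_0^{\sigma_0}E(\sigma)^2\,\frac{d\sigma}\sigma\le C\sum_{k:\ s_{k-1}\ge t_0}\frac{\eta_{k-1}}{s_{k-1}}\,\zeta_{k-1}^2\le C .$$
All constants come from Lemmas 1 and 4, so they do not depend on $\epsilon$. ∎
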